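# How Many Covariates Can an Identifiable Direct Effect Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Didelez, Dawid & Geneletti (2006) identify standardized direct effects through a graphical condition for sequential treatments. The condition records which covariates a strategy uses, but not how it uses them. We determine how much this can cost for discrete variables and *plain* diagrams. In these, each treatment has arrows into all later covariates and the outcome, and every covariate that follows or directly affects a treatment has an arrow into the outcome. Hidden confounding is unrestricted.

Suppose there are $K$ treatments and the condition admits at most $d$ baseline covariates at a time, apart from ancestors of the outcome. Then a strategy with identifiable mean uses at most $(K+1)\,d\,M_K(d-1)$ such covariates, where $M_K(n)$ is the $n$th moment of the geometric distribution on $\{1,2,\dots\}$ with mean $K+1$. The bound is attained for all $K,d\ge1$. For standardized direct effects it is $3,18,135,1332,\dots$. For fixed $K$, the largest factor by which the range of identifiable effects exceeds the range covered by the condition has exact order $d!/\{\log(1+1/K)\}^d$.

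## 1 INTRODUCTION

A standardized direct effect compares two values of a treatment $X$ while a mediator $Z$ is drawn from a known distribution $\tilde p(z|w)$ given baseline covariates. Didelez, Dawid & Geneletti (2006), henceforth DDG, treat this as a strategy for two sequential treatments. They identify it with the g-formula (Robins, 1986) under their condition (3), which builds on Pearl & Robins (1995) and Dawid & Didelez (2005). Their Example 4 shows that the condition can fail once a strategy consults one more covariate. The diagram thus limits how many covariates can be used together.

Later work goes beyond the g-formula. Tian (2008) gives an algorithm for conditional strategies, and Shpitser & Sherman (2018) prove it complete when the strategy is an unrestricted function of its inputs. Correa & Bareinboim (2020) give completeness results for random interventions. Zhang, Kumor & Bareinboim (2020) list the input sets for which all strategies are identifiable, and van der Zander, Liśkiewicz & Textor (2019) list adjustment sets. Like DDG's condition, these methods see only a set of inputs. Chen & Darwiche (2025) show that, without further constraints, fixing particular treatment and outcome values in an atomic intervention gains nothing.

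For a particular conditional strategy something can be gained. For instance, a mixture of identifiable strategies is identifiable even when their inputs cannot be used together. We ask how large the gain can be when every method of identification is allowed.

The answer is finite for the plain diagrams of Section 2.1, where DDG's condition is already as strong as any method that sees only the inputs. If the condition admits at most $d$ optional covariates at a time, the gain is bounded in terms of $d$ and the number of treatments, however large the diagram. It can nevertheless be factorial in $d$. Theorem 1 gives the exact maximum number of covariates, and Theorem 2 gives the exact order of the gain in effect size. We know of no earlier bounds of either kind.

Section 2 fixes notation, and Section 3 reduces identification in plain diagrams to a property of covariate sets. Section 4 proves the bounds, constructs the extremal diagrams and examines diagrams that are not plain. Section 5 discusses the results.

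## 2 PRELIMINARIES

Every observed variable has a fixed finite set of at least two values, and the outcome $Y$ is real-valued.

### 2.1 DIAGRAMS AND REGIMES

The observed variables are ordered as
$$B,\ X_1,\ V_1,\ X_2,\ \dots,\ V_{K-1},\ X_K,\ Y .$$
Here $B$ is the set of baseline covariates, $X_1,\dots,X_K$ are treatments, and $V_1,\dots,V_{K-1}$ are possibly empty sets of *later covariates*. Put $V_K=\{Y\}$ and $\bar X_k=\{X_1,\dots,X_k\}$.

A diagram $G$ has acyclic arrows that respect this order, and bidirected edges. Each bidirected edge stands for its own hidden common parent, which has no parents itself. A *model* specifies finite hidden state spaces and positive conditional pmfs. A parameter is *identifiable* if it agrees in any two models with the same observational distribution. Every vertex counts as its own ancestor.

We call $G$ **plain** if:

* **(P1)** each treatment is a parent of $Y$ and of every covariate that comes after it;
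* **(P2)** every later covariate, and every baseline parent of a treatment, is a parent of $Y$.

There is no restriction on bidirected edges or on arrows within $B$.

Write $w$, $\bar v$ and $\bar x$ for values of the baseline covariates, later covariates and treatments. Let $q(w,\bar v,y|\bar x)$ be the distribution obtained by setting the treatments to $\bar x$. A known *weight* $c$ defines
$$\theta_c=\sum_{w,\bar v,\bar x,y} y\,c(w,\bar v,\bar x)\,q(w,\bar v,y|\bar x).$$
By an *effect* we mean either of the following.

*Mean under a strategy:* If $X_k$ is drawn from a known distribution $\tilde p_k$ given the observed past, the mean of $Y$ is $\theta_c$ with $c=\prod_k\tilde p_k$.

*Standardized direct effect:* For $K=2$, $(X_1,X_2)=(X,Z)$ and $x\ne x^*$, DDG's $SDE_{d_W}(x,x^*;Y,Z)$ is $\theta_c$ with
$$c=\big(1\{x_1=x\}-1\{x_1=x^*\}\big)\,\tilde p(z|w).$$

An effect *uses* a covariate if its weight depends on it.

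### 2.2 ADMISSIBLE COVARIATES

Let $G_k$ be $G$ with $X_{k+1},\dots,X_K$ deleted and a regime indicator $\sigma_k\to X_k$ added. Call $R\subseteq B$ **admissible** if there are covariate sets $R\subseteq\bar L_1\subseteq\dots\subseteq\bar L_K$, with $\bar L_k$ preceding $X_k$, such that the d-separations
$$Y\perp\!\!\!\perp\sigma_k\mid(\bar X_k,\bar L_k)\quad\text{in }G_k,\qquad k=1,\dots,K,\tag{1}$$
hold. This is the graphical form of DDG's condition (3) for strategies with input $R\subseteq\bar L_1$. The later treatments can be deleted because no open path passes through them under such a strategy.

Let $H_k(R)$ be the observed ancestors of $\{Y\}\cup\bar X_k\cup R$ in $G_k$. Then
$$H_k(R)=H_k(\emptyset)\cup\mathrm{an}(R),\qquad H_k(R)\subseteq H_{k+1}(R).$$
Let $T_k$ be the members of $H_k(R)$ that come after $X_k$. This set does not depend on $R$. The next lemma is the usual reduction to ancestral sets (cf. Pearl & Robins, 1995; van der Zander et al., 2019).

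**Lemma 1.** *$R$ is admissible if and only if there is no $k$ for which a bidirected path inside $H_k(R)$ joins $X_k$ to $T_k$.*

*Proof.* Suppose there is no such path. Put $C_k=H_k(R)\setminus T_k$ and $\bar L_k=C_k\setminus\bar X_k$. These sets are nested and contain $R$. Consider a path from $\sigma_k$ to $T_k$ that is open given $C_k$. Its observed vertices lie in $H_k(R)$, and those in $C_k$ are colliders. Since $C_k$ contains its own observed parents, the path follows bidirected edges from $X_k$ until it first reaches $T_k$. This is excluded. Hence $T_k\perp\!\!\!\perp\sigma_k\mid C_k$, which implies (1).

Conversely, take such a path and any permitted $\bar L_k$. Draw the hidden variables and form the ancestral moral graph for (1). There $\sigma_k$ is adjacent to the first hidden variable of the path, consecutive hidden variables are adjacent, and the last is adjacent to a member of $T_k$. That member has a directed path to $Y$ through variables after $X_k$. None of these vertices is conditioned on, so (1) fails. ∎

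Put $B_0=B\cap H_1(\emptyset)$ and call the members of $B\setminus B_0$ **optional**. A set $F\subseteq B$ is *closed* if it contains $B_0$ and its own ancestors. By Lemma 1, subsets of admissible sets are admissible, and $R$ is admissible exactly when its closure $B_0\cup\mathrm{an}(R)$ is.

We assume throughout that $\emptyset$ is admissible, and write $\mathcal A$ for the family of closed admissible sets. The **width** of $G$ is the largest number of optional covariates in an admissible set.

In a plain diagram, $B_0$ consists of the baseline ancestors of $Y$. Optional covariates are then markers: they cause nothing after baseline, but may share hidden causes with any variable. For closed $F$ in a plain diagram,
$$H_k(F)=F\cup\bar X_k\cup V_1\cup\dots\cup V_K,\qquad T_k=V_k\cup\dots\cup V_K.\tag{2}$$

**Example 1:** Take $X,V,Z,Y$ in this order, with all forward arrows. Add baseline covariates $W_1,W_2,W_3$, joined pairwise by bidirected edges, with
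$$X\leftrightarrow W_1,\qquad V\leftrightarrow W_2\leftrightarrow Z,\qquad W_3\leftrightarrow Y.$$
Each $W_i$ is admissible alone and no two are admissible together. The diagram is plain and has width one.

### 2.3 COLOURED SEQUENCES

Define $M_K(n)$ and $N_K(d)$ by
$$\sum_{n\ge0}M_K(n)\frac{u^n}{n!}=\frac{e^u}{1-K(e^u-1)},\qquad N_K(d)=(K+1)\,d\,M_K(d-1).\tag{3}$$
The series is the moment generating function of the geometric distribution with mean $K+1$. Clearing the denominator gives
$$M_K(n)=1+K\sum_{j=1}^n\binom njM_K(n-j)\ \ge\ Kn\,M_K(n-1)\qquad(n\ge1).\tag{4}$$
The pole nearest the origin is simple and lies at $\rho=\log(1+1/K)$. Thus, for fixed $K$,
$$M_K(d)\sim\frac{d!}{K\rho^{d+1}},\qquad N_K(d)\sim\frac{K+1}{K}\,\frac{d!}{\rho^{d}}.$$
For two treatments the first values are:

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $M_2(d)$ | 3 | 15 | 111 | 1095 |
| $N_2(d)$ | 3 | 18 | 135 | 1332 |

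A *coloured sequence* is a possibly empty list $(t_1,J_1,\dots,t_\ell,J_\ell)$. The colours $t_j$ lie in $\{0,\dots,K\}$, and consecutive colours differ. The $J_j$ are disjoint nonempty sets of *labels* from $\{1,\dots,d\}$. The sequence is *complete* if it uses every label.

Deleting $J_\ell$ from a nonempty sequence leaves a *block* $\beta=(t_1,J_1,\dots,J_{\ell-1},t_\ell)$. An *address* $(\beta;i)$ is a block together with a label $i\notin J_1\cup\dots\cup J_{\ell-1}$.

Complete sequences and addresses have exponential generating functions
$$1+\sum_{\ell\ge1}(K+1)K^{\ell-1}(e^u-1)^\ell\qquad\text{and}\qquad\sum_{\ell\ge1}(K+1)K^{\ell-1}(e^u-1)^{\ell-1}ue^u .$$
Comparing with (3), there are $M_K(d)$ complete sequences and $N_K(d)$ addresses. Exactly $\binom dnM_K(n)$ sequences use $n$ labels.

## 3 IDENTIFICATION

In this section $G$ is plain. Call a weight or an effect **certified** if the baseline covariates it uses form an admissible set.

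For $A\subseteq B$, let $E_Ac$ be the unweighted average of $c$ over the baseline coordinates outside $A$. We use the analysis-of-variance decomposition $c=\sum_{R\subseteq B}c_R$. The component $c_R$ depends on $w$ only through $w_R$ and is *centred*, meaning that it sums to zero, in each coordinate of $R$. Thus $E_Ac=\sum_{R\subseteq A}c_R$.

The following tool allows our bounds to cover every method of identification. Its proof combines the parity construction of Shpitser & Pearl (2006) with perturbation of the uniform distribution, as in Evans (2018).

**Lemma 2.** *In a plain diagram, $\theta_c$ is identifiable if and only if $c_R=0$ for every inadmissible $R$.*

*Proof. Sufficiency.* Fix $F\in\mathcal A$. Let $p_k$ be the distribution with $X_{k+1},\dots,X_K$ set to their values in $\bar x$. The proof of Lemma 1 gave $T_k\perp\!\!\!\perp\sigma_k\mid C_k$. By (2),
$$\begin{aligned}p_{k-1}(v_k,\dots,v_K|w_F,\bar v_{k-1},\bar x_{k-1})&=p_k(v_k,\dots,v_K|w_F,\bar v_{k-1},\bar x_k)\\&=p(v_k|w_F,\bar v_{k-1},\bar x_k)\,p_k(v_{k+1},\dots,v_K|w_F,\bar v_k,\bar x_k).\end{aligned}$$
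Iteration gives the g-formula
$$q(w_F,\bar v,y|\bar x)=p(w_F)\prod_{k=1}^Kp(v_k|w_F,\bar v_{k-1},\bar x_k).$$
This identifies $\theta_c$ for every certified weight, and hence for every sum of them.

*Necessity.* Suppose that $R$ is inadmissible and $c_R\ne0$. Let $F$ be its closure and put $D=F\cup V_1\cup\dots\cup V_K$. Write $o=(o_a)$ for a value of all observed variables.

We first choose functions $g_a(o_a,o_{\mathrm{pa}(a)})$ for $a\in D$, each centred in $o_a$, such that
$$\sum_o y\,c(o)\prod_{a\in D}g_a\ne0.\tag{5}$$
Consider products $\prod_{a\ne Y}h_a(o_a)$ with $h_a$ centred for $a\in R$ and $h_a=1$ for $a\in B\setminus R$. They span a space that contains $c_R$ and is orthogonal to the other components of $c$. Choose one that is not orthogonal to $c$, and let $h_Y(y)$ be $y$ minus its unweighted mean.

For each variable $a$, fix a centred function $\gamma_a(o_a)$ with $0<|\gamma_a|<1$. Distribute factors as follows.

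* Each $a\in R\cup\{Y\}$ receives $h_a$.
* Every other $a\in D$ receives $\gamma_a$ and passes $h_a/\gamma_a$ to one child in $D$. Such a child exists by the definition of $F$ and (P2).
* Each treatment $a$ passes $h_a$ to its child $Y$.

Let $g_a$ be the product of the factors held by $a$. It is centred in $o_a$, and $\prod_{a\in D}g_a=\prod_ah_a$. This proves (5).

By Lemma 1, a bidirected path in some $H_k(F)$ joins $X_k$ to $T_k$. Start it at its last treatment to obtain
$$a_0\leftrightarrow a_1\leftrightarrow\dots\leftrightarrow a_m,\qquad C=\{a_1,\dots,a_m\}\subseteq D.$$
Here $a_0$ is a treatment, and $a_0\to a_m$ by (P1). Put independent fair signs $U_j$ on the edges $a_{j-1}\leftrightarrow a_j$, and set $U_{m+1}=1$.

We specify two models by their conditional densities relative to the uniform distribution. In both, $a\in D\setminus C$ has density $1+\epsilon g_a$, and variables outside $D\cup\{a_0\}$ are uniform.

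* In Model 1, $a_0$ is uniform. For $j\geq1$, $a_j$ has density $1+\epsilon g_{a_j}U_jU_{j+1}$, with $U_1$ replaced by $1$.
* In Model 2, $a_0$ has density $1+\gamma_{a_0}U_1$. For $j\geq1$, $a_j$ has density $1+\epsilon g_{a_j}U_jU_{j+1}$, with $g_{a_m}$ replaced by $g_{a_m}/\gamma_{a_0}$.

For small $\epsilon$ these are positive conditional pmfs. Expand the product along the path and average over the signs. Only the empty and full products survive. Both observational distributions are therefore proportional to
$$\Big(1+\epsilon^m\prod_{a\in C}g_a\Big)\prod_{a\in D\setminus C}(1+\epsilon g_a).$$

In Model 1, $q$ is a constant multiple of this expression. In Model 2, intervention removes the factor of $a_0$, so every nonempty product along the path contains an unpaired sign. The first bracket is then replaced by $1$, and the constant is the same.

The difference between the two values of $\theta_c$ is thus a polynomial in $\epsilon$. Its coefficient of $\epsilon^{|D|}$ is a nonzero multiple of (5), so it is nonzero for some small $\epsilon$. ∎

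If $R$ is inadmissible, consider a strategy that fixes the earlier treatments and chooses between two values of $X_K$ according to whether $w_R$ equals a given value. It has $c_R\ne0$. Hence, in a plain diagram, no sound method that sees only the inputs of a strategy can accept more baseline sets than (1). The gaps below therefore also apply to the complete algorithms cited in Section 1.

We will need an explicit formula for identifiable effects. For $A\in\mathcal A$ put
$$\partial A=\{a\notin A:A\cup\{a\}\in\mathcal A\},\qquad\mu(A)=\sum_{S\subseteq\partial A:\ A\cup S\in\mathcal A}(-1)^{|S|}.$$
Then $\sum_{A\in\mathcal A,\,A\supseteq F}\mu(A)=1$ for every $F\in\mathcal A$. To see this, group the terms by $A'=A\cup S$. For fixed $A'$, the set $S$ ranges over all subsets of the members of $A'\setminus F$ that have no child in $A'$. Such members exist unless $A'=F$, so all other groups cancel.

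Apply this identity to the closure of each $R$ with $c_R\ne0$. By Lemma 2, every identifiable $\theta_c$ satisfies
$$\theta_c=\sum_{A\in\mathcal A}\mu(A)\,\theta_{E_Ac},\qquad\sum_{A\in\mathcal A}\mu(A)=1.\tag{6}$$

**Example 1 ctd.:** A standardized direct effect is identifiable exactly when $\tilde p(z|w)$ is additive in $w_1,w_2,w_3$. Formula (6) is the sum of three effects with one covariate each, minus twice an effect with none.

## 4 THE EXTENT OF THE GAIN

**Theorem 1.** *Let $K,d\ge1$. In a plain diagram with $K$ treatments and width at most $d$:*

*(a) an identifiable effect uses at most $N_K(d)$ optional covariates;*

*(b) its weight is a sum of at most $M_K(d)$ certified weights.*

*There are a plain diagram of width $d$ with binary variables and a strategy whose mean attains both bounds. For $K=2$, a standardized direct effect also attains both.*

### 4.1 UPPER BOUNDS

The first steps apply to any diagram. For closed $F$, consider the bidirected components of $H_k(F)$. Let $S_k^-(F)$ be the component of $X_k$, and let $S_k^+(F)$ be the union of the components that meet $T_k$. We call these the two *sides* at stage $k$. They increase with $F$, and $F$ is admissible exactly when they are disjoint at every stage.

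A *type* $t\in\{-,+\}^K$ selects one side at each stage. For $F\in\mathcal A$, let $P_t(F)$ be the largest closed superset of $F$ that leaves all selected sides unchanged. It exists because a side stays unchanged exactly when no vertex newly added to $H_k$ is a bidirected neighbour of it, and this property is preserved under unions. We use three facts.

1. $P_t(F)\in\mathcal A$. At each stage, either $S_k^-$ still misses $T_k$ or $S_k^+$ still misses $X_k$.
2. If $F'$ is closed and $F\subseteq F'\subseteq P_t(F)$, then $P_t(F')=P_t(F)$. The selected sides are the same for $F$ and $F'$.
3. Every $a\in\partial F$ lies in some $P_t(F)$. If adding $a$ changed both sides at one stage, it would join them.

In a plain diagram, $K+1$ fixed types suffice in fact 3. Indeed, a bidirected path in $H_{k+1}(F)$ that ends in $T_{k+1}$ avoids $X_{k+1}$ by admissibility. By (2), it follows that
$$S_1^+(F)\supseteq\dots\supseteq S_K^+(F).$$
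The stages at which $a$ neighbours the plus side therefore form an initial segment $\{1,\dots,j\}$, with $0\le j\le K$. Select the minus side at those stages and the plus side at all others. We identify this type with the colour $j$.

We now encode a set $A\in\mathcal A$. Start from $F_0=B_0$. While $F_{j-1}\ne A$, let $a$ be the first member of $A\setminus F_{j-1}$ in a fixed topological order. Then $a\in\partial F_{j-1}$. Choose $t_j$ with $a\in P_{t_j}(F_{j-1})$, and put
$$F_j=A\cap P_{t_j}(F_{j-1}).\tag{7}$$
This gives a chain $F_0\subsetneq\dots\subsetneq F_\ell=A$ in $\mathcal A$. By fact 2, $A\cap P_{t_j}(F_j)=F_j$, so $t_{j+1}\ne t_j$.

By fact 1, the set $P_{t_j}(F_{j-1})\setminus F_{j-1}$ has at most $d-|F_{j-1}\setminus B_0|$ members. Give them, in topological order, the smallest labels outside $J_1\cup\dots\cup J_{j-1}$. Let $J_j$ be the labels of $F_j\setminus F_{j-1}$. By induction, $(t_1,J_1,\dots,t_j,J_j)$ determines $F_j$.

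In a plain diagram this code is a coloured sequence. Consequently
$$\#\{A\in\mathcal A:|A\setminus B_0|=n\}\le\binom dnM_K(n).\tag{8}$$

*Proof of Theorem 1(a).* If an identifiable effect uses an optional covariate $a$, then $A=B_0\cup\mathrm{an}(a)$ is admissible by Lemma 2. Since each $F_j$ is closed, $a$ enters at the last step of (7). It is determined by the block $(t_1,J_1,\dots,t_\ell)$ and its own label. This is an address, and there are $N_K(d)$ addresses.

*Proof of Theorem 1(b).* A maximal admissible set $A$ is closed. If $A=B_0$, it is the only one. Otherwise maximality gives $A=P_{t_\ell}(F_{\ell-1})$, so $A$ is determined without $J_\ell$. Replacing $J_\ell$ by all remaining labels gives a complete sequence. There are therefore at most $M_K(d)$ maximal admissible sets. Assign each nonzero $c_R$ to one that contains $R$, and add the components assigned to the same set. ∎

### 4.2 AN EXTREMAL DIAGRAM

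We construct a diagram $G_{K,d}$ in which every code occurs. All variables take values $\pm1$. Each $V_k$ is a single variable, and all forward arrows among $X_1,V_1,\dots,X_K,V_K=Y$ are present.

The baseline covariates are the $N_K(d)$ addresses. The *colour* of a covariate is the last colour of its block. The parents of $(t_1,J_1,\dots,t_\ell;i)$ are the covariates
$$(t_1,J_1,\dots,t_j;i')\qquad\text{with }j<\ell,\ i'\in J_j.$$
There are three kinds of bidirected edge.

* **(E1)** Join two covariates whose blocks differ only in their last colour.
* **(E2)** Join every covariate in a block $(\beta,J,t)$ to every covariate $(\beta;i)$ with $i\notin J$.
* **(E3)** Join each covariate of colour $t$ to $X_{t+1}$ if $t<K$, and to $V_t$ if $t>0$.

The diagram is plain and $B_0=\emptyset$. Example 1 is $G_{2,1}$.

A closed set is admissible exactly when it contains no edge of kind (E1) or (E2). Such an edge joins covariates $a,b$ of different colours $t<t'$. It creates the path
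$$X_{t+1}\leftrightarrow a\leftrightarrow b\leftrightarrow V_{t'},$$
which Lemma 1 forbids. Without such edges, the component of $X_k$ can contain only $X_k$, covariates of colour $k-1$, and $V_{k-1}$ when $k>1$. It therefore misses $T_k$.

Associate with a coloured sequence the set
$$\{(t_1,J_1,\dots,t_j;i):j\le\ell,\ i\in J_j\}.\tag{9}$$
It is closed and contains no edge of kind (E1) or (E2), so it is admissible.

Conversely, let $F\in\mathcal A$ be nonempty. By closedness and (E1), it meets exactly one block of the form $\beta=(t_1)$, say in the labels $J_1$. If it also meets $(\beta,J,t)$, then closedness gives $J\subseteq J_1$ and (E2) gives $J_1\subseteq J$. By (E1), only one colour $t$ occurs. A closed set that meets a block also meets all the blocks which that block extends. Repeating the argument therefore shows that $F$ has the form (9).

Thus $G_{K,d}$ has width $d$. Its maximal admissible sets correspond to the $M_K(d)$ complete sequences, and they cover all $N_K(d)$ covariates.

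*Attainment in Theorem 1.* Write $\chi_A(w)=\prod_{a\in A}w_a$. Fix $X_1,\dots,X_{K-1}$ and draw $X_K$ from
$$\tilde p(x_K|w)=\frac12+\frac{x_K}{4M_K(d)}\sum_{A\text{ maximal}}\chi_A(w).$$
The mean is identifiable by Lemma 2. The weight has a nonzero component for every maximal $A$, so it uses every covariate. A certified weight has at most one of these components, so $M_K(d)$ summands are needed. For $K=2$, the same argument applies to the standardized direct effect with this $\tilde p$. ∎

### 4.3 THE SIZE OF EFFECTS

A count of covariates does not show whether they matter for the outcome. Fix a model, and consider either all means under strategies or all standardized direct effects for fixed $x\ne x^*$. Let $\Delta_{\rm id}$ be the supremum minus the infimum of the identifiable effects. Define $\Delta_{\rm cert}$ in the same way for the certified effects.

**Theorem 2.** *Let $K,d\ge1$. In every model for a plain diagram of width at most $d$,*
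$$\Delta_{\rm id}\le230\,M_K(d)\,\Delta_{\rm cert}.$$
*There is a plain diagram of width $d$, binary except for one baseline covariate, whose models have ratios $\Delta_{\rm id}/\Delta_{\rm cert}$ arbitrarily close to $M_K(d)/(K+1)$. Both statements hold for means under strategies and, when $K=2$, for standardized direct effects.*

*Proof. Upper bound.* Each term $\theta_{E_Ac}$ of (6) is a certified effect of the same kind as $\theta_c$. For a standardized direct effect, one simply averages $\tilde p$. For a strategy, put $\pi_k=\prod_{j\le k}\tilde p_j$. Then $E_Ac$ is the product of the conditional pmfs $E_A\pi_k/E_A\pi_{k-1}$, defined arbitrarily where the denominator vanishes. Hence
$$\Delta_{\rm id}\le\Delta_{\rm cert}\sum_{A\in\mathcal A}|\mu(A)|.$$

Put $r=d-|A\setminus B_0|$. Section 4.1 covers $\partial A$ by $K+1$ sets of size at most $r$. Each set $S$ in the definition of $\mu(A)$ also has size at most $r$. Therefore
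$$|\mu(A)|\le\sum_{i\le r}\binom{(K+1)r}{i}\le\{e(K+1)\}^r.$$
By (4), $\binom drM_K(d-r)\le M_K(d)/(K^rr!)$. Together with (8), this gives
$$\sum_{A\in\mathcal A}|\mu(A)|\le M_K(d)\sum_{r\ge0}\frac{\{e(K+1)/K\}^r}{r!}\le e^{2e}M_K(d)<230\,M_K(d).$$

*Lower bound.* By symmetry of the colours, $m=M_K(d)/(K+1)$ maximal sets of $G_{K,d}$ have last colour $K$. Add a baseline covariate $Q$ that selects one of them uniformly, with arrows into all other observed variables. (If $m=1$, omit $Q$ and use the only such set.) The diagram remains plain. Since $Q$ is not optional and has no bidirected edges, the width remains $d$.

We first allow deterministic mechanisms. Given $Q=A$, let $A^\circ$ be the part of $A$ in its last block, and choose $a^*\in A^\circ$. By (E3), each $a\in A^\circ$ shares a hidden parent with $Y$. Make these parents independent fair signs $U_a$, and set
$$W_a=U_a\quad(a\in A^\circ\setminus\{a^*\}),\qquad W_{a^*}=U_{a^*}\chi_{A\setminus A^\circ}(W),\qquad Y=\prod_{k=1}^KX_k\prod_{a\in A^\circ}U_a.$$
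Let all remaining variables be independent fair signs. Given $Q=A$, the optional covariates are independent and uniform, and $Y=\chi_A(W)\prod_kX_k$ under every regime.

Consider the two strategies $X_1=\dots=X_{K-1}=1$, $X_K=\pm\chi_Q(W)$. Splitting by the value of $Q$ writes their weights as sums of certified weights, so they are identifiable. Their means are $\pm1$.

The optional covariates of a certified strategy lie in a single maximal set $A'$. In a stratum $Q=A\ne A'$, some factor of $\chi_A$ lies outside $A'$, so the mean is zero. Certified means therefore lie in $[-1/m,1/m]$. Both endpoints are attained by taking $X_K=\pm\chi_{A'}(W)$ for a value $A'$ of $Q$.

The ratio of the ranges is thus $m$. For standardized direct effects with $x=1$ and $x^*=-1$, all values double and the ratio is unchanged. Finally, mix each conditional pmf with the uniform one, with weight $\delta$. The model becomes positive, and all effects change by $O(\delta)$, uniformly over strategies. Let $\delta\to0$. ∎

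### 4.4 DETERMINISTIC STANDARDIZATION

The factorial examples use randomization or a covariate with many values. Without either, the growth is exponential. Chiarelli, Hatami & Saks (2020), sharpening Nisan & Szegedy (1994), prove that a Boolean function of real polynomial degree at most $d$ depends on at most $6.614\cdot2^d$ variables.

**Corollary.** *In a plain diagram with $K=2$ and width at most $d$, let a binary $Z$ be set by a deterministic function of binary optional covariates alone. If the standardized direct effect is identifiable, it uses at most $6.614\cdot2^d$ covariates. In $G_{2,d}$ it can use $2^d-1$.*

*Proof.* By Lemma 2 the rule has degree at most $d$, which gives the upper bound.

For the lower bound we use the standard read-once decision tree. In $G_{2,d}$, the covariates
$$(t_1,\{1\},\dots,t_{\ell-1},\{\ell-1\},t_\ell;\ell),\qquad t_1=0,\quad1\le\ell\le d,$$
form a complete binary tree with $2^d-1$ nodes. Each path from root to leaf has the form (9). Descend the tree, choosing a child according to the sign of the current covariate, and set $Z$ to the sign of the leaf reached. This rule uses every node. It is a sum of functions of single paths, so its effect is identifiable. ∎

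### 4.5 OTHER DIAGRAMS

The limit on combining applications of (1) holds in every diagram, up to a polynomial factor.

**Theorem 3.** *For each $K$ there is a constant $c_K$ such that every diagram of width at most $d$, plain or not, satisfies*
$$|\mathcal A|\le c_K(d+1)^{K(K-1)/2}M_K(d).$$
*The same bound holds for the number of optional covariates that belong to an admissible set.*

*Proof.* Put $\kappa=K(K-1)/2$. The *status* of $F\in\mathcal A$ records, for each $i<j$, whether $X_i$ lies in $S_j^-(F)$, in $S_j^+(F)$, or in neither. Along an increasing chain in $\mathcal A$ the status changes at most $\kappa$ times.

For each status define $K+1$ *regular* types, indexed by $i=1,\dots,K+1$. Type $i$ selects the minus side before stage $i$ and the plus side at stage $i$. At a stage $j>i$ it selects the plus side if $X_i\in S_j^-(F)$, and the minus side otherwise.

Suppose that adding $a\in\partial F$ preserves the status. We claim that $a\in P_t(F)$ for a regular type $t$. Let $i$ be the first stage at which the minus side changes, with $i=K+1$ if there is none. The sides selected by type $i$ are unchanged up to and including stage $i$.

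For $j>i$, the vertex $a$ is connected to $X_i$ inside $H_i(F\cup\{a\})\subseteq H_j(F\cup\{a\})$. A side that changes at stage $j$ acquires $a$, and so contains $X_i$ afterwards. Since the status is preserved, it contained $X_i$ before. The selected side does not contain $X_i$, which proves the claim.

Run the encoding (7), choosing a regular type whenever possible, and count the type words of length $\ell\le d$. There are at most $(d+1)^\kappa$ choices for the steps that change the status. The number of choices for their types and resulting statuses is bounded in terms of $K$. Every other step uses a regular type. It has at most $K$ choices, because consecutive types differ, unless it is the first step or directly follows a change of status. There are at most $\kappa+1$ such exceptions, each with at most $K+1$ choices.

There are therefore at most $c_K(d+1)^\kappa K^\ell$ type words of length $\ell$. The lists $(J_1,\dots,J_\ell)$ have exponential generating function $e^u(e^u-1)^\ell$. Summing over $\ell$ and using (3) bounds $|\mathcal A|$. The last assertion follows because distinct optional covariates have distinct closures. ∎

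For general methods of identification, however, neither (P1) nor (P2) can be dropped from Theorem 1. In both examples below, $W_1,\dots,W_m$ are binary baseline covariates and $m\ge2$ is arbitrary.

**Example 2:** Take $X\to V\to Y$, $X\to Z\to Y$ and $X\leftrightarrow W_i\leftrightarrow Y$ for all $i$, with $V$ preceding $Z$. Only (P1) fails, and the width is zero. Yet the front-door formula
$$q(w,v,y|x,z)=p(v|x)\sum_{x'}p(w,x')\,p(y|w,x',v,z)$$
identifies every standardized direct effect.

**Example 3:** Let $X$ be a parent of all variables after it, and take $Z\to Y$ and $W_i\leftrightarrow Y$ for all $i$. For each ordered pair $i\ne j$, add later covariates with
$$V_{ij}\to V'_{ij}\to Z,\qquad Z\leftrightarrow V_{ij}\leftrightarrow W_i,\qquad V'_{ij}\leftrightarrow W_j.$$
Only (P2) fails, and the width is zero.

We use the hedge criterion (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). Let $D$ be bidirected-connected. Its distribution under intervention on all other observed variables is identifiable if and only if there is no bidirected-connected $H\supsetneq D$ in which every vertex has a directed path to $D$ inside $H$.

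For $D=\{W_i,Y\}$, such an $H$ contains neither $X$ nor any other $W_j$. It must contain $Z$, hence some $V_{ij}$ to connect $Z$ to $D$, and hence the only child $V'_{ij}$ of $V_{ij}$. The only bidirected neighbour of $V'_{ij}$ is $W_j$, a contradiction. Each $W_i$ can therefore be used alone, and a mixture of such standardizations uses all $m$ covariates.

For $D=\{W_i,W_j,Y\}$, the set $H=D\cup\{V_{ij},V'_{ij},Z\}$ is an obstruction. Thus, in general diagrams, no finite bound holds even when the complete algorithm accepts only one covariate at a time.

## 5 DISCUSSION

In plain diagrams, DDG's condition cannot be improved by any method that sees only the baseline inputs of a strategy. Using the form of the strategy can give a factorial improvement. Theorem 1 determines it exactly in the number of covariates and of g-formulae. Theorem 2 determines it in effect size, within a factor $230(K+1)$.

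The bounds can also be read in reverse. Fix $K$, and suppose that $m$ optional covariates are individually admissible in an arbitrary diagram. By Theorem 3, some admissible set has at least $(1-o(1))\log m/\log\log m$ optional members. The diagrams $G_{K,d}$ show that this is asymptotically best possible.

These are worst-case statements, and the extremal diagrams have elaborate confounding among their markers. We have not determined the best constant in Theorem 2, or whether the polynomial factor in Theorem 3 is needed. Our results concern known standardizing distributions. They do not cover the natural direct effect when its mediator distribution must itself be identified.
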